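# When Linearized Rates Fail: Lower Bounds for Wasserstein Saddle-Free Newton on Analytic Kernel Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lascu and Suzuki showed that the linearization of Wasserstein Saddle-Free Newton (WSFN) at a minimizer converges geometrically on spectral bands, and at rate $n^{-s}$ under a source condition of order $s$. They left open whether the iterates themselves obey these rates. We give a negative answer for standard maximum mean discrepancy objectives, for every fixed stepsize in $(0,1]$ and every fixed regularization.

On the circle with uniform target, start WSFN from the Hessian eigenfunction $a\sin x$, with $a\neq0$ small. For the Gaussian kernel, the $W_2$ error is $\exp(-\Theta(\sqrt{\log n}))$, so no polynomial rate holds. For the Coulomb kernel regularized at scale $\rho$, the error is polynomial, with exponent $\rho^{-1}\log(1/|a|)+O(1)$. The upper bounds hold for all large $n$, and the lower bounds for infinitely many $n$. The same two types of decay occur for almost every small initialization in any spectral band.

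On $\mathbb R^d$, for the Gaussian kernel and a radial sub-Gaussian target whose density is bounded below near the origin, we find arbitrarily small eigenfunction initializations whose error is not $O(n^{-s})$ for any $s>1/4$. The obstruction is a critical point of the transport map on the imaginary axis, which no WSFN step can remove.

## 1. Introduction

We consider the minimization over probability measures of the squared maximum mean discrepancy (MMD),
$$F(\mu)=\frac12\iint w(x-y)\,d(\mu-\mu^*)(x)\,d(\mu-\mu^*)(y),$$
where $w$ is a smooth positive definite kernel and $\mu^*$ is a target. Our subject is the speed of transport methods initialized very close to $\mu^*$.

### 1.1. Local convergence without a spectral gap

MMD gradient flows were studied by Arbel et al. [1]. For smooth kernels the Hessian at $\mu^*$ is compact, so local rates must depend on the initialization.

For Riesz kernels on the torus, Chizat et al. [3] prove local polynomial rates whose exponent agrees with that of the linearized equation. Lin and Rigollet [9] study uniform targets and construct exact solutions with polynomial energy decay for inverse fractional Laplacian kernels. Rosenzweig, Slepčev and Wang [12] show that energy kernels on $\mathbb R^d$ admit no decay modulus that is uniform over initial data.

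Our question compares one trajectory with its own linearization. To our knowledge, no earlier result separates these two rates for MMD objectives.

### 1.2. From linearized rates to nonlinear iterates

WSFN [8] preconditions the Wasserstein gradient by $(\mathrm H_\mu^2+\beta)^{-1/2}$. Let $\mathrm K_*$ be the Hessian at a minimizer. By [8, Theorem 4.9], one step acts on the displacement from that minimizer as a linear map $\mathcal L$ plus a quadratic remainder. The sequence $\mathcal L^nv$ decays geometrically when $v$ lies in a positive spectral band of $\mathrm K_*$, and as $O(n^{-s})$ when $v\in\operatorname{Ran}\mathrm K_*^s$.

Nonlinear rates are left open in [8, Remark 4.10 and Conclusion]. The analogous rates for nonlinear Landweber iteration are proved under additional range conditions on the derivative [6]. Since MMD is quadratic in the measure, it is a natural first test:

> *If WSFN starts with an arbitrarily small displacement along one Hessian eigenfunction, how much of the linearized rate survives?*

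For Gaussian kernels on the circle, no polynomial rate survives. For the periodization of the regularized Coulomb kernel used in the experiments of [8], the geometric rate is lost, but source rates survive with an arbitrarily small loss in the exponent.

### 1.3. Technical challenges

The nonlinearity creates high frequencies, but this alone gives no lower bound. Each frequency receives contributions of both signs over infinitely many steps, and these could cancel.

We replace frequency bookkeeping by an invariant. For $0<a<1$, the map $x-a\sin x$ has a critical point at $i\operatorname{arccosh}(1/a)$, and composition with a holomorphic map preserves it. A WSFN step need not be entire, even for a Gaussian kernel, because of the inverse square root. We show that it nevertheless continues along the imaginary axis, where symmetry makes the multiplication part of the Hessian real.

The second difficulty is to show that fast convergence excludes this critical point. In the Gaussian case, the decay we must contradict is slower than every power of $n$, so it is not summable. We use energy dissipation to bound the length of the trajectory, and then transfer this bound to complex strips.

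Several tools come from other settings.

- Reading spectral decay from complex singularities is classical [13].
- Our upper bound uses Wiener algebra norms, as in [4], and a radius of analyticity that shrinks with the solution, as in [2].
- Passing from one slow trajectory to almost every trajectory follows the potential theoretic idea used for small divisors in [10].

### 1.4. Contributions

- **Two-sided nonlinear rates.** For a class of analytic kernels on the circle with uniform target, we determine the decay exponent from a small eigenfunction up to an additive constant. We also determine the type of decay for almost every small initialization in a spectral band (Theorem 3.2).
- **A threshold for source conditions.** Within this class, source rates nearly transfer for small data if the Hessian eigenvalues decay exponentially. They fail for every $s>0$ if the decay is faster (Corollary 3.3).
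- **Failure in every dimension.** For Gaussian MMD on $\mathbb R^d$ and a class of radial targets that includes the standard Gaussian, we exclude the linearized rates along every radial eigenfunction with positive eigenvalue, for at least one sign of the amplitude (Theorem 3.4).

## 2. Wasserstein Saddle-Free Newton for kernel discrepancies

### 2.1. Notation, gradient and Hessian

We work on $\mathbb R^d$ or on $\mathbb T=\mathbb R/2\pi\mathbb Z$. The circle can be viewed within the setting of [8] by taking a periodic kernel on $\mathbb R$.

The kernel $w$ is the Fourier transform of a symmetric nonnegative measure with finite moments of all orders. We fix $\tau\in(0,1]$ and $\beta>0$. Constants $c,C>0$ may depend on $w,\mu^*,\tau,\beta$ and on parameters fixed within a proof, but never on the iteration index.

The Wasserstein gradient $g_\mu$ and Hessian $\mathrm H_\mu=\mathrm M_\mu+\mathrm K_\mu$ are given by
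$$g_\mu=\nabla w*(\mu-\mu^*),\qquad \mathrm M_\mu f=(\nabla g_\mu)f,\qquad \mathrm K_\mu f=-\nabla^2w*(f\mu).$$
Thus $\mathrm H_{\mu^*}=\mathrm K_{\mu^*}=:\mathrm K_*$. Cauchy–Schwarz in Fourier variables and the bound $|\hat\mu(\xi)-\hat\nu(\xi)|\le|\xi|W_2(\mu,\nu)$ give
$$\|\nabla^jg_\mu\|_\infty\le C_j\sqrt{F(\mu)},\qquad \big|\sqrt{F(\mu)}-\sqrt{F(\nu)}\big|\le CW_2(\mu,\nu).\tag{1}$$

### 2.2. The update and its linearization

Write $P_\beta(A)=(A^2+\beta)^{-1/2}$ and $u_\mu=\tau P_\beta(\mathrm H_\mu)g_\mu$. From a displacement $v^0\in L^2_{\mu^*}$, WSFN generates
$$Z_n=\mathrm{Id}+v^n,\qquad \mu^n=(Z_n)_\#\mu^*,\qquad Z_{n+1}=(\mathrm{Id}-u_n)\circ Z_n.$$
We abbreviate $u_n=u_{\mu^n}$, $g_n=g_{\mu^n}$ and $F_n=F(\mu^n)$. Set $\mathcal L=\mathrm I-\tau P_\beta(\mathrm K_*)\mathrm K_*$.

**Proposition 2.1 (Validity of the linearization).** For every $v^0\in L^2_{\mu^*}$,
$$\|v^1-\mathcal Lv^0\|_{L^2_{\mu^*}}\le C\|v^0\|^2_{L^2_{\mu^*}}.$$

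The proof is in Appendix A.1. Hence the conclusions of [8, Theorem 4.9] hold for our objectives.

The coupling bound on $\mathrm M_\mu$ in [8, Assumption 4.5] does not hold here for arbitrary pairs of measures, since it would force $\nabla g_\mu$ to be constant on the support of $\mu$ (compare [5, Lemma A.1]). By (1), it does hold when one measure is $\mu^*$, and that is all the linearization needs.

## 3. Theoretical results

### 3.1. Nonlinear rates on the circle

**Assumption 3.1 (Analytic kernel and uniform target).** The target is $\mu^*=dx/2\pi$ on $\mathbb T$. Up to an additive constant,
$$w(x)=\sum_{k\ne0}\lambda_{|k|}k^{-2}e^{ikx},\qquad \lambda_k>0,\qquad -\log\lambda_k\sim\rho k^\alpha\quad(k\to\infty),$$
with $\rho>0$ and $\alpha\ge1$. If $\alpha=1$, then $w$ extends holomorphically to the complement of the slits $2\pi\mathbb Z\pm i[\rho,\infty)$.

The operator $\mathrm K_*$ has eigenvalue $\lambda_k$ on $\sin kx$ and $\cos kx$, and its kernel consists of the constants. There are two main examples.

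- The periodized Gaussian $e^{-x^2/2\ell^2}$ has $\alpha=2$ and $\rho=\ell^2/2$.
- The regularized Coulomb kernel $w_0(x)=(x^2+\rho^2)^{-1/2}$, periodized as $\sum_j[w_0(x+2\pi j)-w_0(2\pi j)]$, has $\lambda_k=k^2K_0(\rho k)/\pi$ and $\alpha=1$. Here $K_0$ is the modified Bessel function.

Define the frequency scale and the decay exponent by
$$\kappa_n=\Big(\frac{\log n}{\rho}\Big)^{1/\alpha},\qquad \mathcal E(v^0)=\liminf_{n\to\infty}\frac{-\log W_2(\mu^n,\mu^*)}{\kappa_n},$$
where $W_2$ is the distance on the circle. If $\mathcal E<\infty$ and $\theta>0$, the error is at most $e^{-(\mathcal E-\theta)\kappa_n}$ for all large $n$, and at least $e^{-(\mathcal E+\theta)\kappa_n}$ for infinitely many $n$. Geometric convergence would give $\mathcal E=\infty$.

**Theorem 3.2 (Two-sided rates from spectral bands).** Let Assumption 3.1 hold.

(i) For every $j\ge1$ and all sufficiently small $a\neq0$,
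$$\frac1j\log\frac1{|a|}-C\ \le\ \mathcal E\Big(\frac aj\sin jx\Big)\ \le\ \frac1j\operatorname{arccosh}\frac1{|a|}\ \le\ \frac1j\log\frac2{|a|}.$$

(ii) Let $V=\operatorname{Ran}\mathbf 1_{[\lambda,\infty)}(\mathrm K_*)\ne\{0\}$ with $\lambda>0$, and let $B_a$ be its $L^2$ ball of radius $a$. There are $c_V,C_V>0$ such that, for all sufficiently small $a>0$,
$$\inf_{B_a}\mathcal E\ge c_V\log\frac1a,\qquad \frac1{|B_a|}\int_{B_a}\mathcal E(v)\,dv\le C_V\log\frac1a.$$
In particular, $0<\mathcal E<\infty$ Lebesgue almost everywhere on $B_a$.

**Proof overview.** The whole trajectory consumes only a small part of the initial radius of analyticity, which bounds $\mathcal E$ from below. Conversely, if $\mathcal E>h$, then $Z_n$ is eventually holomorphic and free of critical points on a strip containing $ih$. Persistence of the initial critical point therefore bounds $\mathcal E$ from above. Part (ii) uses the fact that the logarithm of the error is subharmonic in the initial displacement.

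**Corollary 3.3 (Threshold for source conditions).** Let Assumption 3.1 hold. Consider the initializations in Theorem 3.2(i), together with almost every initialization in Theorem 3.2(ii). They satisfy source conditions of all orders.

(a) If $\alpha>1$, they satisfy $\limsup_n n^sW_2(\mu^n,\mu^*)=\infty$ for every $s>0$.

(b) If $\alpha=1$, they converge with the finite polynomial exponent $\mathcal E/\rho$.

Moreover, if $\alpha=1$ and $0<s'<s$, then $W_2(\mu^n,\mu^*)=O(n^{-s'})$ for every $v^0=\mathrm K_*^s\omega$ with $\|\omega\|_{L^2}$ sufficiently small in terms of $s,s'$.

Rotation invariance of $\mu^*$ gives $\|v^n-t\|_{L^2_{\mu^*}}\ge W_2(\mu^n,\mu^*)$ for every constant $t$. The lower bounds therefore apply to the displacement error used in [8]. They are not caused by drift in $\ker\mathrm K_*$.

### 3.2. Gaussian MMD on Euclidean space

Call a vector field *radial* if $v(Rx)=Rv(x)$ for all $R\in O(d)$. In dimension one this means that $v$ is odd.

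**Theorem 3.4 (Failure of source rates in every dimension).** Let $w(x)=e^{-|x|^2/2}$ on $\mathbb R^d$. Suppose that $\mu^*$ has an $O(d)$-invariant density, bounded below by a positive constant near the origin, and that $\int e^{c|x|^2}d\mu^*<\infty$ for some $c>0$. Let $v\in\operatorname{Ran}\mathrm K_*$ be radial and nonzero.

After possibly replacing $v$ by $-v$, the following holds for $v^0=av$ and all sufficiently small $a>0$. There is no $s>0$ for which both
$$W_2(\mu^n,\mu^*)=O(n^{-s})\qquad\text{and}\qquad F_n=O(n^{-1-2s})\tag{2}$$
hold. For $s>1/4$, the first bound alone is false.

The two rates in (2) are those of $\|\mathcal L^nv\|$ and $\langle\mathrm K_*\mathcal L^nv,\mathcal L^nv\rangle$ under a source condition of order $s$.

Radial eigenfunctions with positive eigenvalue exist. Indeed, $\mathrm K_*$ is compact, nonnegative and commutes with rotations, and $\langle\mathrm K_*\mathrm{Id},\mathrm{Id}\rangle$ is a positive multiple of $\int|\xi\cdot\nabla\hat\mu^*(\xi)|^2e^{-|\xi|^2/2}d\xi>0$.

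**Remark 3.5 (Gradient descent).** All the results also hold for $u_\mu=\eta g_\mu$ with $0<\eta\le\|\nabla^2w\|_\infty^{-1}$. Replace $\tau P_\beta$ by $\eta$ in the proofs. The resolvent arguments become unnecessary, and Lemma A.1 follows from $\mathrm H_\mu\preceq\eta^{-1}+C\sqrt{F(\mu)}$.

## 4. Conclusion

A quadratic remainder and a geometrically convergent linearization can coexist with nonlinear convergence that has no polynomial rate. This happens for Gaussian MMD on the circle, from almost every small initialization in a spectral band. A source condition on the initial displacement is therefore insufficient for this objective.

Our lower bounds hold along subsequences and for fixed $\tau,\beta$. They do not cover the continuous flow or a regularization that tends to zero. We also do not know whether the threshold $1/4$ in Theorem 3.4 can be replaced by zero.

## Appendix A. Auxiliary results

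### A.1. Resolvents, linearization and descent

Put $b=b(t)=\sqrt{\beta+t^2}$. As in [8], we use the representation
$$P_\beta(A)=\frac1{\pi i}\int_0^\infty\big[(A-ib)^{-1}-(A+ib)^{-1}\big]\frac{dt}{b}.\tag{3}$$
For $z=\pm ib$, let $q_z=(\mathrm H_\mu-z)^{-1}g_\mu$. Then $\|q_z\|_{L^2_\mu}\le\|g_\mu\|_{L^2_\mu}/b$, and
$$q_z(x)=(\nabla g_\mu(x)-z)^{-1}\big(g_\mu(x)-\mathrm K_\mu q_z(x)\big).\tag{4}$$
Since $\nabla g_\mu(x)$ is real and symmetric, (4) defines a smooth representative at every real $x$. We always use this representative. Differentiating (4) and using (1) gives $|q_z|+|\nabla q_z|\le C\sqrt{F(\mu)}/b$. By (3),
$$\|u_\mu\|_\infty+\|\nabla u_\mu\|_\infty\le C\sqrt{F(\mu)}.\tag{5}$$

*Proof of Proposition 2.1.* For $Z=\mathrm{Id}+v$ and $\mu=Z_\#\mu^*$, define on $L^2_{\mu^*}$
$$\widehat{\mathrm H}_vf(x)=\nabla g_\mu(Z(x))f(x)-\int\nabla^2w(Z(x)-Z(y))f(y)\,d\mu^*(y).$$
By (1) and the Lipschitz continuity of $\nabla^2w$, we have $\|\widehat{\mathrm H}_v-\mathrm K_*\|\le C\|v\|$. Therefore
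$$g_\mu\circ Z=\int_0^1\widehat{\mathrm H}_{tv}v\,dt=\mathrm K_*v+O(\|v\|^2).$$
Composition with $Z$ intertwines $\mathrm H_\mu$ and $\widehat{\mathrm H}_v$, so $u_\mu\circ Z=\tau P_\beta(\widehat{\mathrm H}_v)(g_\mu\circ Z)$. Finally, $\|P_\beta(\widehat{\mathrm H}_v)\|\le\beta^{-1/2}$, while (3) and the resolvent identity give $\|P_\beta(\widehat{\mathrm H}_v)-P_\beta(\mathrm K_*)\|\le C\|v\|$. ∎

**Lemma A.1 (Local descent).** If $F_n$ is sufficiently small, then $\|\nabla u_n\|_\infty\le\frac12$ and
$$F_{n+1}\le F_n-c\|g_n\|^2_{L^2_{\mu^n}},\qquad \sum_{j=n}^{2n-1}\|g_j\|_{L^2_{\mu^j}}\le C\sqrt{nF_n}.\tag{6}$$

*Proof.* The derivative bound follows from (5). Drop the index $n$. By (1) and (5), the objective is at most $CF$ along $(\mathrm{Id}-tu)_\#\mu$ for $0\le t\le1$. The Hessians pulled back along this curve therefore differ from $\mathrm H_\mu$ by at most $C\sqrt F$.

Let $Q=(\mathrm H_\mu^2+\beta)^{1/2}$. Then $g=Qu/\tau$, $Q\succeq\mathrm H_\mu$ and $Q\succeq\sqrt\beta$. Taylor's formula gives
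$$F_{n+1}-F_n\le-\Big(\frac1\tau-\frac12\Big)\langle Qu,u\rangle+C\sqrt F\|u\|^2\le-\frac{\sqrt\beta}4\|u\|^2\le-c\|g\|^2.$$
The second bound follows by telescoping and Cauchy–Schwarz. ∎

We record one consequence for large $n$. Suppose that (6) and $F_j\le C\delta\|g_j\|_{L^2_{\mu^j}}$ hold for $n/2\le j<n$. Unless $F_n=0$, we then have $F_{j+1}^{-1}\ge F_j^{-1}+c\delta^{-2}$ in this range. In either case,
$$nF_n\le C\delta^2.\tag{7}$$

### A.2. Transport in analytic norms

In this subsection Assumption 3.1 holds. For $\sigma\ge0$ and complex periodic $f$, set
$$\|f\|_\sigma=\sum_k|\hat f(k)|e^{\sigma|k|},\qquad\|f\|_{\sigma,1}=\|f\|_\sigma+\|f'\|_\sigma.$$
The corresponding spaces $\mathcal A_\sigma$ and $\mathcal A_{\sigma,1}$ are Banach algebras. Since $\|e^{ik\varphi}\|_\sigma\le e^{|k|\|\varphi\|_\sigma}$,
$$\|f\circ(\mathrm{Id}+\varphi)\|_\sigma\le\|f\|_{\sigma+\|\varphi\|_\sigma}.\tag{8}$$
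Densities are taken with respect to $\mu^*$ and written $1+r$, where $r$ has mean zero.

**Lemma A.2 (Inversion and pushforward).** Suppose that $\|u\|_\sigma\le U\le\sigma$ and $\|u'\|_\sigma<1$. Then there is a map $\chi$ with $\|\chi-\mathrm{Id}\|_{\sigma-U}\le U$ and $(\mathrm{Id}-u)\circ\chi=\mathrm{Id}$. For $r\in\mathcal A_\sigma$ of mean zero, the function $r^+=\frac{r+u'}{1-u'}\circ\chi$ has mean zero and satisfies
$$\|r^+\|_{\sigma-U}\le\frac{\|r+u'\|_\sigma}{1-\|u'\|_\sigma}.\tag{9}$$
For real data, $\mathrm{Id}-u$ pushes the density $1+r$ to $1+r^+$.

*Proof.* By (8), the map $\varphi\mapsto u\circ(\mathrm{Id}+\varphi)$ preserves the ball $\|\varphi\|_{\sigma-U}\le U$ and has Lipschitz constant at most $\|u'\|_\sigma$ there. Its fixed point is $\chi-\mathrm{Id}$. Estimate (9) follows from (8). The other claims follow from $1+r^+=((1+r)\circ\chi)\chi'$. ∎

At the density $1+r$, the gradient $g$ has mean zero, and
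$$g'=-\mathrm K_*r,\qquad \mathrm Hf=\mathrm K_*f+\mathrm K_*(rf)+g'f.\tag{10}$$
On $\mathcal A_{\sigma,1}$ we have $\|(\mathrm K_*\mp ib)^{-1}\|\le1/b$. A Neumann series in (3) therefore shows, in the operator norm of this space, that
$$\|\mathrm H-\mathrm K_*\|\le\tfrac12\sqrt\beta\quad\Longrightarrow\quad\|P_\beta(\mathrm H)-P_\beta(\mathrm K_*)\|\le\frac4{\pi\beta}\|\mathrm H-\mathrm K_*\|.\tag{11}$$
For real densities these resolvents agree with those on $L^2_\mu$. For small complex $r$, we use (3), (10) and Lemma A.2 to define the WSFN step $r\mapsto r^+$.

**Lemma A.3 (One-step estimate).** Set
$$D_\sigma(r)=\sum_{k\ne0}\frac{\tau\lambda_{|k|}}{\sqrt{\lambda_{|k|}^2+\beta}}\,|\hat r(k)|e^{\sigma|k|}\ \le\ \|r\|_\sigma.$$
There are $\epsilon_1,C_1>0$, independent of $\sigma$, with the following property. If $\|r\|_\sigma\le\epsilon_1$, the WSFN direction satisfies $\|u\|_{\sigma,1}\le C_1D_\sigma(r)\le\frac12$. Whenever $\|u\|_\sigma\le U\le\sigma$, we also have
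$$\|r^+\|_{\sigma-U}\le\|r\|_\sigma-\tfrac12D_\sigma(r).$$

*Proof.* Write $X=\|r\|_\sigma$ and $D=D_\sigma(r)$. Since $\sup_k(1+k)\lambda_k<\infty$, (10) gives $\|\mathrm H-\mathrm K_*\|\le CX$ and $\|g\|_{\sigma,1}\le CD$. By (11),
$$\|u-\tau P_\beta(\mathrm K_*)g\|_{\sigma,1}\le CXD,$$
and hence $\|u\|_{\sigma,1}\le CD$.

The function $r+\tau P_\beta(\mathrm K_*)g'=\mathcal Lr$ has norm exactly $X-D$. The right side of (9) is thus at most
$$\frac{X-D+CXD}{1-CD}\le X-D+C'XD.$$
Take $\epsilon_1$ small. ∎

### A.3. Persistence of imaginary critical points

For a radial field $f$ on $\mathbb R^d$, define its profile by $\bar f(t)=f(te_1)\cdot e_1$. On the circle set $\bar f=f$.

In Theorem 3.4, symmetry makes every $Z_n$, $g_n$ and $u_n$ radial. On the circle they are odd whenever $v^0$ is odd. In both cases $\bar Z_{n+1}=\bar Z_n-\bar u_n\circ\bar Z_n$, and (4) becomes
$$\bar q_z=\frac{\bar g_n-\overline{\mathrm K_{\mu^n}q_z}}{\bar g_n'-z}.\tag{12}$$
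We say that $\bar Z_n$ has a *critical point at height $h>0$* if it continues holomorphically from the origin to a neighborhood of $[-ih,ih]$ and $\bar Z_n'(ih)=0$.

**Lemma A.4 (Persistence).** In either symmetric setting, suppose that $\bar Z_n$ is $C^1$ with positive derivative on $\mathbb R$ and has a critical point at height $h$. Then $\bar Z_{n+1}$ has a critical point at a height at most $h$.

*Proof.* Decrease $h$ to the least height of a critical point. Since $\bar Z_n$ is real and odd, $\bar Z_n'(iy)$ is real, and it is positive for $|y|<h$. Thus $\bar Z_n$ maps $[-ih,ih]$ bijectively onto a segment $[-iY,iY]$. By the chain rule, it suffices to continue $\bar u_n$ to a neighborhood of this segment.

*Step 1: entire kernels.* This covers Theorem 3.4 and the case $\alpha>1$. The numerator of (12) is entire and locally bounded, uniformly in $z$. The function $\bar g_n'$ is real on the imaginary axis. On a thin neighborhood of $[-iY,iY]$ we therefore have $|\operatorname{Im}\bar g_n'|\le\sqrt\beta/2$, and so
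$$|\bar g_n'-z|\ge b/2.\tag{13}$$
Hence $|\bar q_z|\le C/b$ there, and the integral (3) converges uniformly to a holomorphic function.

*Step 2: convolution with a slit kernel.* Now let $\alpha=1$. Say that a uniformly bounded family of continuous periodic functions *extends to height $T\ge0$* if, for each $0<y<T$, its members continue holomorphically, with a common bound, to a common rectangle $|\operatorname{Re}x|<\eta$, $|\operatorname{Im}x|<y$.

We claim that convolution with $w'$ or $w''$ raises the height from $T$ to $T+\rho$. For $T=0$ this is immediate. Otherwise take $\eta<1$ and $|t|<y<T$, and replace the integration interval by the polygon with vertices
$$-\pi,\quad-\eta/2,\quad-\eta/2+it,\quad\eta/2+it,\quad\eta/2,\quad\pi.$$
Let $|\operatorname{Re}x|<\eta/4$ and $|\operatorname{Im}x-t|<\rho$. For $\xi$ on the middle edge, $|\operatorname{Im}(x-\xi)|<\rho$. On the other edges, $\eta/4<|\operatorname{Re}(x-\xi)|<\pi+1$. Thus $x-\xi$ avoids the slits, and the integral is holomorphic in $x$.

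By Cauchy's theorem, the integrals for different $t$ agree on their overlaps. They are uniformly bounded when $|\operatorname{Im}x-t|$ stays away from $\rho$. This proves the claim.

*Step 3: continuation of the resolvents.* The density $p=(Z_n^{-1})'$ extends to height $Y$, because $Z_n$ is injective and has nonzero derivative on $(-ih,ih)$. By Step 2, $g_n=w'*p$ and $g_n'$ extend to height $Y+\rho$.

The family $\{bq_z\}_z$ extends to height zero. Suppose that it extends to height $T$. Then $\mathrm K_{\mu^n}q_z=-w''*(pq_z)$ extends to height $\min(T,Y)+\rho$. Estimate (13) remains valid near each compact segment below this height, so (12) shows that $\{bq_z\}_z$ extends equally far.

Finitely many repetitions reach height $Y+\rho$. Formula (3) then continues $u_n$ as required. ∎

## Appendix B. Proofs of main results

### Proof roadmap

Proposition B.1 proves convergence from small analytic data. Proposition B.2 shows that the height of an imaginary critical point bounds the decay exponent. Together they give Theorem 3.2(i), and a subharmonicity argument gives part (ii). Theorem 3.4 uses the same obstruction, with polynomial interpolation on discs replacing Fourier estimates on strips.

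Assumption 3.1 holds in B.1–B.3, where $1+r_n$ denotes the density of $\mu^n$.

### B.1. Convergence from analytic data

**Proposition B.1.** There are $\epsilon_0\in(0,\frac14]$ and $C_0>0$ with the following property. If $\|v^0\|_{\sigma,1}\le\epsilon\le\epsilon_0$ and $\sigma_*:=\sigma-C_0\epsilon>0$, then
$$\|r_n\|_{\sigma_*}\le2\epsilon\quad\text{for all }n.$$
This holds for complex $v^0$ as well. For real $v^0$, each $Z_n$ has positive derivative, and
$$\mathcal E(v^0)=\liminf_n\frac{-\log\|r_n\|_0}{\kappa_n}\ge\sigma_*.\tag{14}$$

*Proof.* Take $\epsilon_0\le\epsilon_1/2$ and $C_0=1+4C_1$. Lemma A.2, with $r=0$ and $u=-v^0$, defines $r_0$ and gives $\|r_0\|_{\sigma_0}\le2\epsilon$ for $\sigma_0=\sigma-\epsilon$. Define
$$U_n=\|u_n\|_{\sigma_n},\qquad\sigma_{n+1}=\sigma_n-U_n,\qquad D_n=D_{\sigma_n}(r_n).$$
We prove inductively that
$$\|r_n\|_{\sigma_n}+\frac12\sum_{j<n}D_j\le2\epsilon.$$
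Since $D_n\le\|r_n\|_{\sigma_n}$, this hypothesis implies $\sum_{j\le n}D_j\le4\epsilon$, and so $\sigma_{n+1}\ge\sigma_*$. Lemma A.3 then gives the next case. This proves the uniform bound, and also $\|u_n'\|_\infty\le\frac12$.

Now apply Lemma A.3 at the smaller radii $\sigma_n-\sigma_*$, with the same $U_n$. Put $X_n=\|r_n\|_{\sigma_n-\sigma_*}$ and $\underline\lambda_m=\min_{1\le k\le m}\lambda_k$. The frequencies $|k|>m$ contribute at most $T=2\epsilon e^{-\sigma_*m}$ to $X_n$. Hence
$$X_{n+1}-T\le(1-c\underline\lambda_m)(X_n-T),$$
and therefore
$$\|r_n\|_0\le2\epsilon\big(e^{-c\underline\lambda_mn}+e^{-\sigma_*m}\big).$$
For $0<\theta<1$ and $m=\lfloor(1-\theta)\kappa_n\rfloor$, we have $n\underline\lambda_m\ge n^{\theta/2}$ for large $n$. Letting $\theta\downarrow0$ proves the inequality in (14).

For the equality, write $W_n=W_2(\mu^n,\mu^*)$. Transport by the identity plus the mean-zero primitive of $r_n$ shows that $W_n\le\|r_n\|_0$. Conversely, $|\hat r_n(k)|\le|k|W_n$ gives
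$$\|r_n\|_0\le2m^2W_n+e^{-\sigma_*m}.$$
Take $m=\lceil\kappa_n^2\rceil$. ∎

### B.2. Critical points limit the rate

**Proposition B.2.** Let $v^0$ be real and odd and satisfy the hypotheses of Proposition B.1. If $Z_0$ has a critical point at height $h$, then $\mathcal E(v^0)\le h$.

*Proof.* Suppose that $\mathcal E(v^0)>h_1>h$. Write $x_n\lessapprox e^{-\gamma\kappa_n}$ if $\limsup_n\kappa_n^{-1}\log x_n\le-\gamma$. We will use $\kappa_{2n}/\kappa_n\to1$ and $\sum_ie^{-\theta\kappa_{2^i}}<\infty$ for every $\theta>0$.

*Step 1: the length of the trajectory.* The densities are at least $\frac12$, so the $L^2_{\mu^*}$ norm is at most $\sqrt2$ times the $L^2_{\mu^j}$ norm. Also $F_j\to0$, and
$$2F_j=\sum_{k\neq0}|\hat g_j(k)|\frac{|\hat r_j(k)|}{|k|}\le\|g_j\|_{L^2_{\mu^*}}\|r_j\|_0.$$
Apply (7) with $\delta=\sup_{j\ge n/2}\|r_j\|_0$, and then (6). This gives
$$\sum_{j=n}^{2n-1}\|g_j\|_{L^2_{\mu^*}}\lessapprox e^{-h_1\kappa_n}.\tag{15}$$

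*Step 2: the length in a wider strip.* We will prove that
$$\|r_n\|_\sigma\lessapprox e^{-(h_1-\sigma)\kappa_n}\qquad\text{for every }0\le\sigma<h_1.\tag{16}$$
It holds at $\sigma=0$ by (14). Assume it at some $\sigma$, and take $\sigma'=\sigma+\Delta<h_1$ with $0<\Delta\le\rho/2$.

The operator $\mathrm K_*$ is bounded from $\mathcal A_\sigma$ to $\mathcal A_{\sigma',1}$. By (10), the operator norm of $\mathrm H_{\mu^j}-\mathrm K_*$ on $\mathcal A_{\sigma',1}$ is at most $C\|r_j\|_\sigma$, which tends to zero. Thus (11) gives $\|u_j\|_{\sigma'}\le C\|g_j\|_{\sigma',1}$ for large $j$.

Fix $0<\theta<1$ and put $m=\lceil(1+\theta)\kappa_n\rceil$. For large $n$ and all $k\ge m$,
$$\lambda_ke^{\Delta k}\le\exp\Big(\Delta k-\frac{\rho k^\alpha}{1+\theta}\Big)\le\frac{e^{\Delta m}}n,$$
because the middle expression is nonincreasing in $k$. Splitting the Fourier series at $m$ yields
$$\|g_j\|_{\sigma',1}\le Cm^2e^{\sigma'm}\|g_j\|_{L^2_{\mu^*}}+\frac{2e^{\Delta m}}n\|r_j\|_\sigma.$$
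Sum over $n\le j<2n$, use (15) and the hypothesis at $\sigma$, and let $\theta\downarrow0$. Summing the result over dyadic blocks gives
$$T_n:=\sum_{j\ge n}\|u_j\|_{\sigma'}\lessapprox e^{-(h_1-\sigma')\kappa_n}.\tag{17}$$

*Step 3: analyticity of the density.* Fix $0<\sigma''<\sigma'$, and take $n$ so large that $T_n\le\sigma'-\sigma''$. By (8) and induction on $N$, the maps
$$\Phi_{n,N}=(\mathrm{Id}-u_N)\circ\cdots\circ(\mathrm{Id}-u_n)$$
have successive differences of $\mathcal A_{\sigma''}$ norm at most $\|u_N\|_{\sigma'}$. They converge to a map $\psi_n$ with $\|\psi_n-\mathrm{Id}\|_{\sigma''}\le T_n$.

On the real line, $1+r_n=(1+r_{N+1}\circ\Phi_{n,N})\Phi_{n,N}'$. Since $r_N\to0$ uniformly, we obtain $r_n=\psi_n'-1$. Hence, for every $s<\sigma'$, we have $\|r_n\|_s\le CT_n$ for large $n$.

Letting $\sigma'\downarrow s$ in (17) proves (16) at every $s\in[\sigma,\min(\sigma+\rho/2,h_1))$. Finitely many repetitions prove (16) at any given point of $[0,h_1)$.

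*Step 4: contradiction.* Choose $\sigma\in(h,h_1)$. The function $Z_n^{-1}-\mathrm{Id}$ is the odd primitive of $r_n$, so it tends to zero in $\mathcal A_{\sigma,1}$. By Lemma A.2, for large $n$ the map $Z_n$ is holomorphic on a strip containing $[-ih,ih]$. On that strip $(1+r_n\circ Z_n)Z_n'=1$, so $Z_n$ has no critical point there. This contradicts Lemma A.4, applied $n$ times. ∎

### B.3. Proofs of the results on the circle

*Proof of Theorem 3.2(i).* For $v^0=\frac aj\sin jx$ we have $\|v^0\|_{\sigma,1}\le2|a|e^{j\sigma}$. Proposition B.1, with $\sigma=j^{-1}\log(\epsilon_0/(2|a|))$, gives the lower bound on $\mathcal E$.

After a rotation by $\pi/j$ we may assume $a<0$. Then $Z_0'(iy)=1-|a|\cosh jy$, and Proposition B.2 gives the upper bound. ∎

*Proof of Theorem 3.2(ii).* Let $J$ be the largest frequency in $V$. On $B_a$ we have $\|v\|_{\sigma,1}\le Cae^{J\sigma}$. Proposition B.1 therefore gives $\mathcal E\ge J^{-1}\log(1/a)-C$.

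For the average, set $v^\dagger=\frac aJ\sin Jx\in B_a$. Given a unit vector $e\in V$, consider
$$v^0(\zeta)=v^\dagger+2a\zeta e,\qquad\zeta\in\mathbb C,\quad|\zeta|<3.$$
For small $a$, Proposition B.1 with $\sigma=1$ gives $\|r_n(\zeta)\|_{1/2}\le Ca\le1$ for all $n$ and $\zeta$.

Each $r_n$ is holomorphic in $\zeta$ with values in $\mathcal A_{1/2}$. Indeed, if this holds for $r_n$, then it holds for $u_n$, by the Neumann series behind (11). The fixed-point iterates in Lemma A.2 are holomorphic and converge uniformly in $\mathcal A_0$. Thus $r_{n+1}$ has holomorphic Fourier coefficients, and its boundedness in $\mathcal A_{1/2}$ gives holomorphy in that space. The same argument with $u=-v^0(\zeta)$ starts the induction.

It follows that $\varphi_n(\zeta)=-\kappa_n^{-1}\log\|r_n(\zeta)\|_0$ is nonnegative and superharmonic, or identically $+\infty$. Every such function on $|\zeta|<3$ satisfies
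$$\int_0^1\varphi(t)\,dt\le C\varphi(0)\tag{18}$$
with an absolute constant.

To see this, use the Riesz decomposition [11] to write $\varphi$ as a nonnegative harmonic function plus a Green potential. Harnack's inequality proves (18) for the harmonic part, and for the Green function $G(\cdot,\xi)$ when $|\xi|\ge2$. When $|\xi|<2$, the integral $\int_0^1G(t,\xi)\,dt$ is uniformly bounded, while $G(0,\xi)\ge\log\frac32$.

Fatou's lemma, (14), (18) and part (i) now give
$$\int_0^1\mathcal E(v^\dagger+2ate)\,dt\le C\liminf_n\varphi_n(0)=C\,\mathcal E(v^\dagger)\le C\log\frac2a.$$
Integrate over $e$ in polar coordinates centered at $v^\dagger$, and use $B_a\subset v^\dagger+B_{2a}$. ∎

*Proof of Corollary 3.3.* If $\alpha>1$, then $\kappa_n=o(\log n)$, so any polynomial rate would give $\mathcal E=\infty$. If $\alpha=1$, then $e^{-\mathcal E\kappa_n}=n^{-\mathcal E/\rho}$.

For the last assertion, choose $\sigma\in(s'\rho,s\rho)$. Cauchy–Schwarz gives $\|\mathrm K_*^s\omega\|_{\sigma,1}\le C\|\omega\|_{L^2}$. For small $\omega$, Proposition B.1 yields $\mathcal E>s'\rho$. ∎

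### B.4. Proof of Theorem 3.4

We use the bound $|\nabla^jw(te_1-y)|\le C_je^{|t|^2}$, valid for $t\in\mathbb C$ and $y\in\mathbb R^d$. Write $\|g_n\|=\|g_n\|_{L^2_{\mu^n}}$ and $W_n=W_2(\mu^n,\mu^*)$. Choose $t_0\in(0,1]$ so that the target density is bounded below on the ball of radius $t_0$.

*Step 1: an initial critical point.* Write $v=\mathrm K_*\omega$. The function $\bar v'$ is even and entire, with $|\bar v'(t)|\le Ce^{|t|^2}$. Cauchy–Schwarz and the tail assumption give $|\bar v'(t)|\le Ce^{-ct^2}$ for real $t$. Thus $\bar v'(t)=\Phi(t^2)$, where $\Phi$ is entire of exponential type and decays exponentially on $\mathbb R_+$.

Suppose that $\bar v'$ is bounded on $i\mathbb R$. Then $\Phi$ is bounded on $\mathbb R$. A nonzero entire function of exponential type that is bounded on $\mathbb R$ satisfies $\int_{\mathbb R}(1+x^2)^{-1}\log|\Phi(x)|\,dx>-\infty$ [7]. Exponential decay on $\mathbb R_+$ therefore forces $\Phi=0$, and hence $v=0$, a contradiction.

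The function $\bar v'$ is real on $i\mathbb R$. Choose the sign of $v$ so that it is unbounded below there. For small $a>0$, the derivative $\bar Z_0'=1+a\bar v'$ is positive on $\mathbb R$ and vanishes at some $ih$ with $h>0$.

By (1), Lemma A.1 applies at every step when $a$ is small. Hence all $\bar Z_n$ have positive derivative, and Lemma A.4 gives each of them a critical point at height at most $h$. An increasing radial map is the gradient of a convex function, so also $W_n=\|v^n\|_{L^2_{\mu^*}}$.

Assume in Steps 2 and 3 that (2) holds for some $s>0$.

*Step 2: interpolation.* We claim that, for every $R\ge1$ and $\theta\in(0,1)$,
$$\sup_{|t|\le R}|\bar g_n(t)|\le Cn^\theta\|g_n\|+Cn^{-2}\qquad\text{for large }n.\tag{19}$$
Put $m=\lceil\epsilon\log n\rceil$, with $\epsilon>0$ to be chosen. The functions $\bar g_n$ are uniformly bounded on every disc. Cauchy's estimate on the disc of radius $Re^{3/\epsilon}$ shows that the Taylor polynomial $Q$ of degree less than $m$ satisfies $|\bar g_n-Q|\le Cn^{-3}$ on $|t|\le R$.

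Divide $[t_0/2,t_0]$ into $2m$ intervals of length $\ell=t_0/(4m)$, and keep every other one. Call these $I_1,\dots,I_m$. Under $\mu^*$, the radius $|x|$ lies in the middle third of each $I_k$ with probability at least $c/m$. The mass displaced by more than $\ell/3$ is at most $9W_n^2/\ell^2=o(1/m)$.

Hence $\mu^n(|x|\in I_k)\ge c/m$, and there is $t_k\in I_k$ with $|\bar g_n(t_k)|\le C\sqrt m\,\|g_n\|$. Since $|t_k-t_j|\ge\ell|k-j|$, Lagrange interpolation gives
$$\sup_{|t|\le R}|Q|\le\max_k|Q(t_k)|\sum_{k=1}^m\frac{(2R/\ell)^{m-1}}{(k-1)!\,(m-k)!}\le\Big(\frac{16eR}{t_0}\Big)^m\max_k|Q(t_k)|.$$
Choose $\epsilon$ with $\epsilon\log(16eR/t_0)<\theta$. This proves (19).

*Step 3: contradiction.* Set $R=h+4$ and take $0<\theta<\min(s,1)$. By (2) and (6), $\sum_nn^\theta\|g_n\|<\infty$. Estimate (19) at radius $R+1$ then shows that $|\bar g_n'|\le\sqrt\beta/2$ on $|t|\le R$ for large $n$.

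On this disc we also have $|\overline{\mathrm K_{\mu^n}q_z}|\le C\|g_n\|$. By (12) and (3), $\bar u_n$ is holomorphic there and bounded by $Cn^\theta\|g_n\|+Cn^{-2}$. We may therefore fix $n$ with
$$\sum_{j\ge n}\sup_{|t|\le R}|\bar u_j(t)|<1.$$
The compositions $(\mathrm{Id}-\bar u_N)\circ\cdots\circ(\mathrm{Id}-\bar u_n)$ converge on $|t|<R-1$ to a holomorphic map $\psi$ with $|\psi-\mathrm{Id}|<1$.

The functions $\bar Z_N$ are increasing and $\|v^N\|_{L^2_{\mu^*}}\to0$, so $\bar Z_N(t)\to t$ for $0<t<t_0$. Thus $\psi(\bar Z_n(t))=t$ for small $t>0$.

By Rouché's theorem, $\psi$ takes every value of modulus less than $R-3$ exactly once in the disc of radius $R-2$. Its holomorphic inverse has no critical points and continues $\bar Z_n$ to $|t|<h+1$. This contradicts Step 1, so (2) is impossible.

*Step 4: the distance bound alone.* Suppose that $W_n=O(n^{-s})$ with $s>1/4$. Put $f_n=w*(\mu^n-\mu^*)$. Taylor expansion at $Z_n(x)$ and (1) give
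$$2F_n=\int\big(f_n(Z_n(x))-f_n(x)\big)\,d\mu^*(x)\le\|g_n\|W_n+C\sqrt{F_n}\,W_n^2.$$
Hence $F_n\le\|g_n\|W_n+C_2W_n^4$ for some constant $C_2$.

Let $\delta=\sup_{j\ge n/2}W_j$. If $F_n>2C_2\delta^4$, then monotonicity of $F_j$ gives $F_j\le2\delta\|g_j\|$ for $n/2\le j<n$, and (7) applies. In either case,
$$F_n=O(n^{-4s}+n^{-1-2s}).$$
Since $4s>1$, both bounds in (2) hold with some smaller positive exponent. Steps 2 and 3 exclude this. ∎
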